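# The Exact Minimax Error of Bit-Level Discrete Diffusion: Lower Bounds for All Samplers under Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham et al. (2025) bound the Kullback–Leibler error of Discrete Markov Probabilistic Models (DMPMs) by the sum of an initialization term, a discretization term and a score approximation term. They assume only that the data have Fisher-like information at most $B$ and that the learned score has entropic error at most $\epsilon$. We determine how far any algorithm can improve this bound. For every time grid, and all $B,\epsilon>0$, we compute the dimension-free minimax error in closed form. The formula shows that none of the three terms can be removed. When $K$ noise levels may be chosen adaptively, the minimax error tends to $B/(4U(K))\sim B/(8K)$ as $\epsilon\to0$, where $U$ is the renewal function of the uniform law. The lower bounds use nested wiretap codes and hold even if the sampler sees the whole score function at each of its noise levels. They are attained by a modified DMPM sampler that evaluates the score once per level.

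## Introduction

Discrete diffusion models generate data by approximately reversing a Markov chain that turns the data into noise. On the hypercube, with each bit flipped at rate $\lambda$, Pham et al. (2025, Theorem 2.3) prove that the output law $Q$ of the DMPM sampler satisfies

$$
\mathrm{KL}(\mu|Q)\le e^{-4\lambda T_f}\,\mathrm{KL}(\mu|\gamma^d)+\lambda\tau\,\beta(\mu)+\lambda\epsilon T_f. \tag{1}
$$

Here $\mu$ is the data law, $\gamma^d$ the uniform law, $T_f$ the horizon, $\tau$ the largest step and $\epsilon$ the score error. The Fisher-like information $\beta$ satisfies $\mathrm{KL}(\mu|\gamma^d)\le\beta(\mu)/4$, so (1) is dimension-free on the class $\{\beta\le B\}$.

The proof of (1) compares whole trajectories of a first-order scheme. A direct analysis of the output, a higher-order solver or a corrector might therefore do much better. The available lower bounds do not decide this. They concern either one particular scheme, or the growth of the query count with $d$ in total variation or Hellinger distance (Section 3). We compute the best guarantee that the assumptions behind (1) allow.

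**Contributions.**

- **Exact error on every grid.** We give a closed formula for the minimax error of samplers that use the learned score on a prescribed grid (Theorem 2.3). Each of the three terms of (1) is matched with its constant (Corollary 2.4).
- **Exact error with adaptive noise levels.** With $K$ adaptively chosen levels and $\epsilon\to0$, the minimax error is $B/(4e)$ for $K=1$, $B/(4e^2-4e)$ for $K=2$, and $B/(4U(K))$ in general (Theorem 2.5). Reaching error $\delta$ in all dimensions takes $B/(8\delta)$ score evaluations, up to an additive one.
- **An optimal sampler.** These values are attained by flipping bits independently, with rates extrapolated from one score evaluation per step (Section 1.3).
- **Finite dimension.** The order $\min(B,d)/K$ is optimal for $K$ up to about $\min(B,d)^{1/3}$. The upper bound $2d/(K+1)$ on the discretization error holds for every data law, without early stopping (Theorem 2.7).

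**Notation.** We write bits as signs, so $\mathsf X=\{-1,1\}^d$, and $\varphi^\ell$ flips coordinate $\ell$. Set $h(s|t)=s\log(s/t)-s+t$. For a positive law $\nu$ on $\mathsf X$ and a function $v:\mathsf X\to(0,\infty)^d$, let

$$
u[\nu]^\ell(x)=\frac{\nu(\varphi^\ell x)}{\nu(x)},\qquad
\mathcal E(\nu,v)=\sum_{\ell=1}^d\mathbb E_\nu\, h\big(u[\nu]^\ell\,\big|\,v^\ell\big),\qquad
\beta(\nu)=\mathcal E(\nu,1).
$$

We set $\beta(\nu)=\infty$ if $\nu$ has a zero. For a sign vector $c$, $\pi_{c,z}$ is the product law with mean $zc$. In dimension $n$, $\beta(\pi_{c,z})=n\psi(z)$, where $\psi(z)=z\log\frac{1+z}{1-z}$.

## 1. Processes and samplers

### 1.1 Forward and backward process

We index the forward process by the *level* $a=e^{-4\lambda t}\in(0,1]$. At level $a$, each bit of the data has been flipped independently with probability $(1-\sqrt a)/2$. Call the resulting law $\mu^a$ and put $u_a=u[\mu^a]$.

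The backward process $(X_a)$ runs towards $a=1$, has marginals $\mu^a$, and flips bit $\ell$ at rate $u_a^\ell(X_a)/(4a)$. We refer to $u_a$ as the score. Pham et al. (2025) use that name for $1-u_a$.

### 1.2 Two classes of samplers

A *score model* is a measurable family of functions $v_a:\mathsf X\to(0,\infty)^d$, $a\in(0,1]$.

**Fixed grid.** A grid is a set $G=\{a_1<\dots<a_K\}\subset(0,1)$ with $K\ge1$. Put $a_0=0$ and $a_{K+1}=1$, and define

$$
\Delta=\max_{0\le k\le K}(a_{k+1}-a_k),\qquad \lfloor a\rfloor_G=\max\{a_k:a_k\le a\}.
$$

A *$G$-sampler* is any randomized map from the functions $(v_a)_{a\in G\cup\{1\}}$ to $\mathsf X$.

**Adaptive levels.** A *$K$-level sampler* first receives the function $v_1$. It then chooses $K$ levels in succession, adaptively and possibly at random, and receives the whole function $v_a$ at each. Finally it outputs a point of $\mathsf X$.

Neither class restricts computation or the number of evaluations at a given level. Every algorithm making at most $K$ score evaluations is a $K$-level sampler.

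### 1.3 The extrapolated sampler

For $\rho\in(0,1]$ and $v>0$, let $\Phi_\rho(v)$ be the solution $w>0$ of

$$
\log w+\frac{1+\rho}{2}(w-1)+\frac{1-\rho}{2}\Big(1-\frac1w\Big)=\frac{\log v+v-1}{\rho}. \tag{2}
$$

The left side increases strictly from $-\infty$ to $\infty$, so the solution is unique and continuous in $\rho$. Also $\Phi_1(v)=v$.

**Algorithm 1.** The inputs are a grid $G$ and a switch-on level $D\in[a_1,1]$. Start from $\gamma^d$ at level $a_1$. For $k=1,\dots,K$:

1. Let $y$ be the current state, and evaluate $v_{a_k}(y)$.
2. For $a\in[a_k,a_{k+1})$, set $w_a^\ell=\Phi_{\sqrt{a_k/a}}\big(v^\ell_{a_k}(y)\big)$ if $a\ge D$, and $w_a^\ell=1$ otherwise.
3. Evolve the bits independently up to level $a_{k+1}$. Bit $\ell$ flips at rate $w_a^\ell/(4a)$ while it equals $y^\ell$, and at rate $1/(4aw_a^\ell)$ otherwise.

Output the state at level $1$.

Each step thus flips bit $\ell$ with a probability that is a fixed scalar function of $v^\ell_{a_k}(y)$. The model need not be bounded, and it need not be the score of any law.

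## 2. Minimax error of discrete diffusion samplers

We use the two assumptions behind (1), with the second made quantitative.

**Assumption 2.1.** $\mathcal E(\mu^a,v_a)\le\epsilon$ at every level the sampler may use. These levels are $G\cup\{1\}$ for $G$-samplers, and all of $(0,1]$ for $K$-level samplers.

**Assumption 2.2.** $\beta(\mu)\le B$.

Let $Q_v$ be the output law of a sampler given the model $v$. Define

$$
\mathcal R_{G,d}(B,\epsilon)=\inf_{G\text{-samplers}}\ \sup_{(\mu,v)}\ \mathrm{KL}(\mu|Q_v),
$$

where the supremum is over pairs in dimension $d$ satisfying both assumptions. Define $\mathcal R_{K,d}$ in the same way for $K$-level samplers. Appending independent uniform bits shows that both quantities are nondecreasing in $d$. Their limits $\mathcal R_G$ and $\mathcal R_K$ are the best possible dimension-free guarantees.

**Theorem 2.3.** *For every grid $G$ and all $B,\epsilon\in(0,\infty)$,*

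$$
\mathcal R_G(B,\epsilon)=\frac14\left[B\Delta+\int_\Delta^1\min\Big(B,\frac{\epsilon}{\lfloor a\rfloor_G}\Big)\,da\right]. \tag{3}
$$

*Algorithm 1, with a suitable $D$, has error at most (3) in every dimension.*

The proof is in Appendix D.1. The term $B\Delta/4$ arises as follows. Take a random code that can be decoded at the upper end of the largest gap, and a secret subcode that looks uniform at the lower end. An accurate model can return the trivial score below the gap and decode the large code above it. Neither answer identifies the subcode. The integral term comes from further codes, which the model ignores for as long as its error budget permits.

**Corollary 2.4.** *Let $\epsilon\le B$, and let $G$ be the grid with horizon $T_f$ and constant time step $\tau$. Then*

$$
\mathcal R_G(B,\epsilon)\ge\max\Big\{\frac B4e^{-4\lambda T_f},\ \ \frac B4\big(1-e^{-4\lambda\tau}\big),\ \ \frac\epsilon4\Big(1+\log\frac B\epsilon\Big)\Big\}.
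$$

*Among all grids of size $K$, the smallest value of $\lim_{\epsilon\downarrow0}\mathcal R_G(B,\epsilon)$ is $B/(4(K+1))$. It is attained only by $a_k=k/(K+1)$.*

The first entry is the first term of (1) with $\mathrm{KL}(\mu|\gamma^d)$ bounded by $B/4$. The second is asymptotic to $\lambda\tau B$ as $\tau\to0$. The third equals $\min_{T\ge0}\{\frac B4e^{-4\lambda T}+\lambda\epsilon T\}$, the value of (1) at $\tau=0$ with the best horizon.

In particular, if $\lambda\tau\le1/4$ and $4\lambda T_f\le\log(B/\epsilon)$, no algorithm using the same grid improves (1) by a factor of four on this class. Changing the grid does help. With $K$ equal steps and $\epsilon\to0$, the best value of (1) is $B(1+\log K)/(4K)$, and the logarithm can be removed.

We next let the sampler choose its levels. Let $S_n$ be the sum of $n$ independent uniform variables on $[0,1]$, and let

$$
U(t)=\sum_{n\ge0}\mathbb P(S_n\le t)
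$$

be the renewal function. One has $U(1)=e$ and $U(2)=e^2-e$. Wald's identity gives $2K<U(K)\le2K+2$.

**Theorem 2.5.** *Let $K\ge1$ and $B,\epsilon\in(0,\infty)$. Put $r=1/U(K)$ and $f(a)=\min(B,\epsilon/a)$. Then*

$$
\frac14\Big[Br+\int_r^1f\Big]\ \le\ \mathcal R_K(B,\epsilon)\ \le\ \frac14\Big[Br+\int_0^{1-r}f\Big]. \tag{4}
$$

*The upper bound is achieved by Algorithm 1 on a random, nonadaptive grid of size $K$. In particular,*

$$
\lim_{\epsilon\downarrow0}\mathcal R_K(B,\epsilon)=\frac{B}{4U(K)}.
$$

The proof is in Appendix D.2. As $\epsilon\to0$, randomizing the grid gains a factor approaching two. Adaptivity and further evaluations at the chosen levels gain nothing. No solver with a bounded number of stages per step can therefore have a dimension-free KL guarantee of order higher than one under these assumptions.

**Corollary 2.6.** *For $\delta>0$, the least $K\ge1$ such that $\mathcal R_K(B,\epsilon)<\delta$ for some $\epsilon>0$ differs from $B/(8\delta)$ by at most one. Moreover, as $K\to\infty$ and $B/\epsilon\to\infty$ at arbitrary relative rates,*

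$$
\mathcal R_K(B,\epsilon)\sim\frac B{8K}+\frac\epsilon4\log\frac B\epsilon.
$$

When $B$ is fixed and $d\to\infty$, our hard targets contain a component of small mass that the sampler almost never produces. When $B$ is large, the lower bound holds without such a component and in an explicit dimension. The next theorem also allows $B=\infty$, that is, no assumption on the data.

**Theorem 2.7.** *Let $B\in(0,\infty]$, $\epsilon\in(0,1]$ and $N=\min(B,d)$. Then*

$$
\mathcal R_{K,d}(B,\epsilon)\le\frac{2N}{K+1}+\frac\epsilon4(1+\log K).
$$

*There is a universal constant $C_0$ such that, whenever $N\ge C_0K^3\log(2K/\epsilon)$,*

$$
\mathcal R_{K,d}(B,\epsilon)\ge\frac{N}{C_0K}.
$$

The proof is in Appendix D.3. It gives a set that carries almost all the mass of the target and that the sampler hits with probability at most $3e^{-N/(128K)}$. Thus, for fixed small $\eta$ and large $d$, a KL error of $\eta$ per coordinate requires $\Theta(1/\eta)$ levels. In this regime, the dependence on dimension and accuracy in Pham et al. (2025, Corollary 2.5) can be improved only by removing its logarithms.

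## 3. Existing works on the limits of diffusion sampling

**Upper bounds.** Bound (1) is the discrete counterpart of the finite Fisher information bound of Conforti et al. (2025). Dmitriev et al. (2026a) prove that $\tilde O(d/\delta)$ steps of $\tau$-leaping reach KL error $\delta$. Dmitriev et al. (2026b), Wainwright (2026), and Chen and Wang (2026) replace $d$ by the dual total correlation, using other samplers. Our level $a$ is Wainwright's squared reliability. Uniformization (Chen and Ying, 2024) has no discretization error, but its number of levels grows with $d$. Algorithm 1 is related to Tweedie $\tau$-leaping (Lou et al., 2024) and to leave-one-out samplers, which also extrapolate the score within a step. The rule (2) is designed to carry the entropic loss through a step with no loss in the constant.

**Lower bounds.** Dmitriev et al. (2026a) prove a lower bound specific to $\tau$-leaping, which they distinguish from a minimax bound. Xun and Price (2026) use a random code of unknown rate to show that Gaussian diffusion sampling needs $\tilde\Omega(\sqrt d)$ queries in total variation. Chen and Wang (2026) extend this to uniform discrete diffusion, and theirs is the closest earlier result in our setting. Random codes as targets, and a model that returns the trivial score when the code is buried in noise, come from these two papers. Kou and Wang (2026) study parallel rounds.

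For Gaussian noise, Chen et al. (2026) show that $\sqrt d$ is the optimal query complexity up to logarithms, and determine its trade-off with score error; see also arXiv:2612.27482. They also prove, up to constants, that a logarithmic amplification of score error is unavoidable in Hellinger and total variation distance. Giapitzakis et al. (2026) study error accumulation beyond path-space analyses, including under a Poincaré inequality.

The results here concern the KL error of the output and allow unlimited evaluations at each level. They determine the minimax value itself, as a joint function of the grid, the Fisher information and the score error.

**Tools.** Hiding a subcode inside a decodable code is the wiretap construction of Wyner (1975). Lemma C.1 consists of the classical random coding and soft covering estimates (Shannon, 1948; Han and Verdú, 1993), which we prove in the form needed. The case $K=1$ of Lemma B.1 is the minimax regret pricing problem with value $1/e$ (Bergemann and Schlag, 2008).

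## 4. Conclusions

Under the assumptions behind (1), a better schedule and sampler remove a logarithm, and randomization gains a further factor approaching two. No other improvement of the dimension-free discretization error is possible. The score term of (1), at the best horizon, is already exact.

These statements concern forward KL divergence, and the exact constants do not transfer to total variation. They require $\epsilon>0$, since an exact score function determines $\mu$. For adaptive samplers with $K$ and $B/\epsilon$ both fixed, (4) determines the risk only within a factor of two.

## A. Convergence of the extrapolated sampler

### A.1 A scalar inequality

Put $p_\pm=(1\pm\rho)/2$ and

$$
\Gamma(z,v)=\frac{1-z}2\log v-\frac{1+z}2(v-1).
$$

**Lemma A.1.** *If $w=\Phi_\rho(v)$, then for every real $z$,*

$$
p_+\Gamma(z,w)+p_-\Gamma(-z,1/w)\ge\rho^{-2}\,\Gamma(\rho z,v).
$$

*Proof.* Both sides are affine in $z$, and (2) says that their slopes agree. It therefore suffices to check the single point $z=(1-w)/(1+w)\in(-1,1)$.

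For $|z|<1$, the function $\Gamma(z,\cdot)$ is maximal at $(1-z)/(1+z)$, with value

$$
\phi(z)=z-(1-z)\operatorname{artanh}z=\sum_{q\ge1}z^{2q}\Big(\frac1{2q-1}-\frac z{2q+1}\Big).
$$

At the chosen point, the left side of the claim is

$$
p_+\phi(z)+p_-\phi(-z)=\sum_{q\ge1}z^{2q}\Big(\frac1{2q-1}-\frac{\rho z}{2q+1}\Big).
$$

All terms are nonnegative. Multiplying the $q$-th term by $\rho^{2q-2}\le1$ turns the sum into $\rho^{-2}\phi(\rho z)$, which is at least $\rho^{-2}\Gamma(\rho z,v)$. ∎

### A.2 The error along one step

Define $g(a)=\beta(\mu^a)/a$. The forward Kolmogorov equation gives $\frac{d}{da}\mathrm{KL}(\mu^a|\gamma^d)=g(a)/4$, so

$$
4\,\mathrm{KL}(\mu^a|\gamma^d)=\int_0^ag. \tag{5}
$$

**Lemma A.2.** *Let $0<b\le a<1$, $\rho=\sqrt{b/a}$ and $v:\mathsf X\to(0,\infty)^d$. Set $\hat u^\ell=\Phi_\rho(v^\ell(X_b))$ if $X_a^\ell=X_b^\ell$, and let $\hat u^\ell$ be the reciprocal of this number otherwise. Then*

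$$
\frac1a\sum_\ell\mathbb E\,h\big(u_a^\ell(X_a)\,\big|\,\hat u^\ell\big)\le g(a)-g(b)+\frac{\mathcal E(\mu^b,v)}b.
$$

*In particular, $g$ is nondecreasing and $g\le\beta(\mu)$.*

*Proof.* Write $\Psi(s,t)=s\log t-t+1$, so that $h(s|t)=h(s|1)-\Psi(s,t)$. It suffices to prove, for each $\ell$, that

$$
\mathbb E\,\Psi\big(u_a^\ell(X_a),\hat u^\ell\big)\ge\rho^{-2}\,\mathbb E\,\Psi\big(u_b^\ell(X_b),v^\ell(X_b)\big). \tag{6}
$$

Given $X_a$, the state $X_b$ is obtained by flipping each bit independently with probability $p_-$. For $y\in\mathsf X$, define $W_y$ and $z_y$ by

$$
\mathbb P\big(X_a^\ell=\pm y^\ell,\ X_b^i=y^i\text{ for all }i\ne\ell\big)=W_y\,\frac{1\pm z_y}2,
$$

and let $w_y=\Phi_\rho(v^\ell(y))$.

Use $\mu^a(x)u_a^\ell(x)=\mu^a(\varphi^\ell x)$ and sum over the coordinates of $x$ other than $\ell$. The left side of (6) becomes

$$
\sum_yW_y\big[p_+\Gamma(z_y,w_y)+p_-\Gamma(-z_y,1/w_y)\big].
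$$

We also have $\mu^b(y)=W_y(1+\rho z_y)/2$ and $\mu^b(\varphi^\ell y)=W_y(1-\rho z_y)/2$. The right side of (6) is therefore $\rho^{-2}\sum_yW_y\Gamma(\rho z_y,v^\ell(y))$, and Lemma A.1 proves (6).

Taking $v=u_b$ shows that $g(a)\ge g(b)$. If $\mu$ is positive, then $g(a)\to\beta(\mu)$ as $a\to1$. Otherwise $\beta(\mu)=\infty$. ∎

**Proposition A.3.** *Let $\mu$ be any law, and suppose that $\mathcal E(\mu^a,v_a)\le\epsilon$ for $a\in G$. The output law $Q$ of Algorithm 1 satisfies*

$$
4\,\mathrm{KL}(\mu|Q)\le\int_0^1g-\int_D^1\Big(g(\lfloor a\rfloor_G)-\frac\epsilon{\lfloor a\rfloor_G}\Big)da. \tag{7}
$$

*Proof.* We use Girsanov's formula for jump processes (Léonard, 2012) in the following form. Suppose two chains start at the same point and flip bit $\ell$ at piecewise continuous rates $q_a^\ell$ and $\hat q_a^\ell$, bounded above and away from zero. The relative entropy of their path laws is then $\mathbb E\int\sum_\ell h(q^\ell_a|\hat q^\ell_a)\,da$, with the expectation taken under the first chain.

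Stop the backward process and the sampler at a level $b\in(a_K,1)$. Apply the formula on each step, conditionally on the state at its start, and add the results by the chain rule.

By (5), the initial laws contribute $\frac14\int_0^{a_1}g$. At a level $a<D$ the integrand has expectation $g(a)/4$. At a level $a\ge D$, Lemma A.2 bounds its expectation by $\frac14[g(a)-g(\lfloor a\rfloor_G)+\epsilon/\lfloor a\rfloor_G]$.

Data processing transfers this bound to the marginals at level $b$. Let $b\to1$ and use the lower semicontinuity of KL. ∎

## B. Optimal random grids

For a finite set $S\subset[0,1]$, let $\lceil t\rceil_S$ be the least element of $S\cup\{1\}$ that is at least $t$.

**Lemma B.1.** *Let $K\ge1$ and $r=1/U(K)$.*

1. *There is a random grid of size $K$ such that, for every bounded measurable $F$,*
$$
\mathbb E\sum_{k=1}^K(a_{k+1}-a_k)F(a_k)=\int_0^{1-r}F.
$$
2. *There is a random variable $\Theta\in[0,1-r]$ such that $\mathbb E[\lceil\Theta\rceil_S-\Theta]\ge r$ whenever $|S|\le K$.*

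*Proof.* We have $U=0$ on $(-\infty,0)$, and the renewal equation reads

$$
U(t)=1+\int_{t-1}^tU\qquad(t\ge0). \tag{8}
$$

Hence $U$ is locally Lipschitz on $[0,\infty)$, with $U(0)=1$ and $U'(t)=U(t)-U(t-1)>0$ almost everywhere.

Define $x(s)=1-rU(K-s)$. This function increases continuously from $0$ to $1-r$ on $[0,K]$, and equals $1$ for $s>K$. Almost everywhere on $[0,K]$ it satisfies $x'(s)=x(s+1)-x(s)$.

*Part 1.* Let $V$ be uniform on $(0,1)$ and put $a_k=x(k-1+V)$. The expectation equals

$$
\int_0^K\big(x(s+1)-x(s)\big)F(x(s))\,ds=\int_0^Kx'(s)F(x(s))\,ds=\int_0^{1-r}F.
$$

*Part 2.* Let $R,R'$ be independent with distribution function $rU$ on $[0,K]$. Put $T=K-R'$ and $\Theta=x(R)$. Note that $\mathbb P(T<s)=x(s)$ for all $s\ge0$.

Moving points of $S$ that exceed $1-r$ down to $1-r$ cannot increase $\lceil\Theta\rceil_S$. We may thus assume that $S=x(S')$ with $S'\subset[0,K]$. Conditioning on $R$ gives

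$$
\mathbb E[\lceil\Theta\rceil_S-\Theta]=\mathbb P\big(R\le T,\ [R,T]\cap S'=\emptyset\big). \tag{9}
$$

Let $E=\{0\le T-R\le1\}$. The measure $\mathbb P(E,R\in\cdot)$ has density $r^2U'(s)U'(K-s)$ on $(0,K]$. The measure $\mathbb P(E,T\in\cdot)$ has the same density on $[0,K)$. Consequently, for every $s\in[0,K]$,

$$
\mathbb P(E,\ R\le s\le T)=\mathbb P(E,R\le s)-\mathbb P(E,T<s)=\mathbb P(E,R=0)=:c.
$$

By a union bound, (9) is at least $\mathbb P(E)-Kc$.

To evaluate this number, take $S'=\{V,V+1,\dots,V+K-1\}$ with $V$ uniform and independent of $(R,T)$. Almost surely, $[R,T]$ meets $S'$ when $T-R>1$, and meets it at most once on $E$. The average of (9) over $V$ is therefore exactly $\mathbb P(E)-Kc$.

On the other hand, the distance from $R$ to the next point of $V+\mathbb Z$ is uniform on $(0,1)$ and independent of $R$. By (8), the same average equals

$$
\mathbb E\int_0^1\big(x(R+t)-x(R)\big)dt=r\,\mathbb E\Big[U(K-R)-\int_{K-R-1}^{K-R}U\Big]=r.\qquad∎
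$$

## C. Lower bounds from nested codes

We use three elementary facts.

- The map $\nu\mapsto\mathcal E(\nu,v)=\sum_{x,\ell}h\big(\nu(\varphi^\ell x)\,|\,v^\ell(x)\nu(x)\big)$ is convex, because $h$ is jointly convex. In particular, $\beta$ is convex.
- The error $\mathcal E$ is additive over independent blocks of coordinates, provided each block of $v$ depends only on that block.
- Any mixture of laws $\pi_{c,z}$ with $0\le z\le1/2$ has score in $[1/3,3]$. For $s,t$ in this interval, $h(s|t)\le(s-t)\log(s/t)\le6$.

We also use the variational formula for KL, applied to the function $s\mathbf 1_{\mathsf A}$. It gives

$$
\mathrm{KL}(\mu|Q)\ge s\,\mu(\mathsf A)-e^sQ(\mathsf A)\qquad(s\ge0). \tag{10}
$$

### C.1 One block

Fix $m\in(0,1/2]$ and an integer $M\ge2$. The *cell* of a level $a$ is $\lceil Ma\rceil\in\{1,\dots,M\}$. For $0\le i\le M$, put $z_i=m\sqrt{i/M}$ and $I_i=C(z_i)$, where

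$$
C(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)=\sum_{q\ge1}\frac{z^{2q}}{2q(2q-1)}.
$$

The series shows that $I_i-I_{i-1}\ge\kappa:=m^2/(2M)$.

A block has a length $n$ and a *type* $(j,k)$, where $0\le j\le k\le M$ and $j<M$. Put $\zeta=e^{-n\kappa^2/4}$ and assume that $\zeta\le1/M$.

**Codes.** Let $J_l=\lceil e^{n(I_l-I_{l-1})}\rceil$ and $\Omega=\prod_{l=1}^{M-1}\{1,\dots,J_l\}$. Draw independent uniform words $c_\omega\in\{-1,1\}^n$ for $\omega\in\Omega$, and an independent uniform *key* $\xi\in\Omega$. For $0\le i<M$, set

$$
\Omega_i=\{\omega\in\Omega:\ \omega_l=\xi_l\text{ for all }l>i\}.
$$

These sets increase from $\Omega_0=\{\xi\}$ to $\Omega_{M-1}=\Omega$. Since $(1+e^{-n\kappa})^M\le3$, we have $e^{nI_i}\le|\Omega_i|\le3e^{nI_i}$.

Let $\hat\omega_i(x)$ be the address in $\Omega_i$ whose word is closest to $x$ in Hamming distance, with ties broken by a fixed order on $\Omega$.

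**Target.** The block law and its test set are

$$
\sigma=\frac1{|\Omega_j|}\sum_{\omega\in\Omega_j}\pi_{c_\omega,m},\qquad \mathsf A=\{x:\hat\omega_{M-1}(x)\in\Omega_j\}.
$$

The law $\sigma^a$ is the same mixture with $m$ replaced by $m\sqrt a$.

**Model.** For a level $a$ in cell $i$, define

$$
v_a(x)=\begin{cases}1,& i<k,\\ u[\sigma^a](x),& k\le i\le j+1,\\ u[\pi_{c,m\sqrt a}](x)\ \text{ with }c=c_{\hat\omega_{i-2}(x)},& i\ge\max(k,j+2).\end{cases}
$$

Given the words, this model has the following *secrecy property*. If $i<k$, the function $v_a$ does not depend on the key. If $i\ge k$, it depends only on the digits $\xi_l$ with $l\ge i-1$.

**Lemma C.1.** *There is a nonnegative function $Z$ of the words and the key, with $\mathbb EZ\le4M\zeta$, such that $\sigma(\mathsf A)\ge1-Z$ and, simultaneously for all $a\in(0,1]$,*

$$
\mathcal E(\sigma^a,v_a)\le a\,n\,\psi(m)\,\mathbf 1\{j\le\lceil Ma\rceil<k\}+6nZ.
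$$

*Proof.* Condition on the key. For $0\le z\le1/2$, let $L_c(x)=\prod_\ell(1+zc^\ell x^\ell)$ be the density of $\pi_{c,z}$ with respect to $\gamma^n$. For fixed $x$ and uniform $c$, it has mean one.

Under $\pi_{c,z}$, $\log L_c$ has mean $nC(z)$ and is a sum of independent terms with range at most $\log3$. By Hoeffding's inequality, each of its two tails beyond a deviation of $n\kappa/2$ has probability at most $\zeta$.

*Covering.* Suppose that $j\ge2$. Take $z=z_{j-1}$ and $t=e^{n(I_{j-1}+\kappa/2)}$, and let $Z_*=\|\sigma^{(j-1)/M}-\gamma^n\|_1$. Split each $L_c$ according to whether it exceeds $t$.

At each $x$, the average over $\Omega_j$ of the lower parts has variance at most $t/|\Omega_j|\le e^{-n\kappa/2}$. The upper parts have mass at most $\zeta$. Hence

$$
\mathbb EZ_*\le e^{-n\kappa/4}+2\zeta\le3\zeta.
$$

If $j<2$, put $Z_*=0$.

*Decoding.* For $j\le i<M$, draw $\omega$ uniformly from $\Omega_j$ and then $x\sim\pi_{c_\omega,z_{i+1}}$. Let $Z_i$ be the probability, given the words, that another address in $\Omega_i$ has a word at least as close to $x$ as $c_\omega$.

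Take $z=z_{i+1}$ and $t=e^{n(I_{i+1}-\kappa/2)}$. This event requires either $L_{c_\omega}(x)<t$, or $L_{c_{\omega'}}(x)\ge t$ for some other $\omega'\in\Omega_i$. Since $c_{\omega'}$ is independent of $x$, Markov's inequality gives

$$
\mathbb EZ_i\le\zeta+|\Omega_i|/t\le\zeta+3e^{-n\kappa/2}\le4\zeta.
$$

The event is increasing in the set of coordinates where $x$ differs from $c_\omega$. Its probability thus remains at most $Z_i$ when $z_{i+1}$ is replaced by any larger bias.

*Conclusion.* Put $Z=Z_*+\sum_{i=j}^{M-1}Z_i$. At most $M$ terms are nonzero, so $\mathbb EZ\le4M\zeta$. Also $\sigma(\mathsf A)\ge1-Z_{M-1}$. Let $a$ lie in cell $i$. There are four cases.

- If $i<j$, then $v_a=1$. By symmetrization, and because noise contracts the $\ell^1$ distance,
$$
\beta(\sigma^a)=\tfrac12\sum_{x,\ell}\big(\sigma^a(\varphi^\ell x)-\sigma^a(x)\big)\log u[\sigma^a]^\ell(x)\le n(\log3)\|\sigma^a-\gamma^n\|_1\le n(\log 3)Z_*.
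$$
- If $j\le i<k$, the error is $\beta(\sigma^a)\le a\beta(\sigma)\le an\psi(m)$, by Lemma A.2 and convexity.
- If $k\le i\le j+1$, the error is zero.
- Otherwise $m\sqrt a\ge z_{i-1}$, and $v_a(x)$ equals the score of $\pi_{c_\omega,m\sqrt a}$ whenever $\hat\omega_{i-2}(x)=\omega$. Convexity bounds the error by $6nZ_{i-2}$. ∎

### C.2 Many blocks

Take $P$ independent blocks with the same $m$ and $M$. Let $d$ be their total length and $n_*$ the smallest length. Let $(\mathsf j,\mathsf k)$ be the type of the block containing a uniformly random coordinate.

Let $\mathcal S$ be the family of sets of cells that the sampler can see. For $G$-samplers, it consists of the single set of cells of $G\cup\{1\}$. For $K$-level samplers, it consists of all sets containing $M$ and at most $K$ other cells. Write $\mathrm{next}_S(k)=\min\{i\in S:i\ge k\}$, and define

$$
\chi(a)=\mathbb P\big(\mathsf j\le\lceil Ma\rceil<\mathsf k\big),\qquad
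\theta=\frac1M\min_{S\in\mathcal S}\mathbb E\big[\mathrm{next}_S(\mathsf k)-\mathsf j-2\big]. \tag{11}
$$

**Proposition C.2.** *Suppose that $\delta:=12MPe^{-n_*\kappa^2/4}\le1$. For every sampler in the class, there are a mixture $\sigma$ of laws $\pi_{c,m}$ on $\{-1,1\}^d$, a model $v$ with values in $[1/3,3]$, and a set $\mathsf A$ such that*

$$
\mathcal E(\sigma^a,v_a)\le a\,d\,\psi(m)\chi(a)+6d\delta\quad\text{for all }a\in(0,1],
$$

$$
\sigma(\mathsf A)\ge1-\delta,\qquad Q_v(\mathsf A)\le3e^{-dm^2\theta/2}.
$$

*Proof.* Take the product of the block laws, the product of their test sets, and the concatenation of their models. Condition on all words and on the internal randomness of the sampler.

When the sampler receives a function in cell $i$, reveal the digits $\xi_l$ with $l\ge i-1$ in every block with $k\le i$. By the secrecy property, the revealed digits determine that function. The interaction is thus a decision tree that reads key digits. At each leaf the output is determined, and the unread digits are still independent and uniform.

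Let $S$ be the set of cells seen on the way to a leaf. In a block of type $(j,k)$, the digits with $j<l<\mathrm{next}_S(k)-1$ are unread. There are at least $\mathrm{next}_S(k)-j-2$ of them, and each has at least $e^{n\kappa}$ possible values.

The decoder $\hat\omega_{M-1}$ does not depend on the key. The output therefore lies in $\mathsf A$ only if each of these digits takes one prescribed value. Multiplying over blocks and averaging gives

$$
\mathbb E\,Q_v(\mathsf A)\le e^{-d\kappa M\theta}=e^{-dm^2\theta/2}.
$$

The sum over blocks of the variables $Z$ from Lemma C.1 has mean at most $\delta/3$. By Markov's inequality, with probability at least $1/3$ this sum is at most $\delta$ and $Q_v(\mathsf A)\le3e^{-dm^2\theta/2}$. Fix such a realization and apply Lemma C.1 to each block. ∎

### C.3 Prescribing the Fisher information

**Proposition C.3.** *Fix $M$ and any probability law on types, and define $\chi$ and $\theta$ by (11). Suppose that $aB\chi(a)\le\epsilon$ at every level the sampler may use. Then the dimension-free risk of the class is at least $B\theta/4$.*

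*Proof.* We may assume that $\theta>0$. Fix $m\in(0,1/2]$ and $\eta\in(0,1)$. For each type of probability $w>0$, take one block of length $\lceil wn\rceil$, and let $n\to\infty$. Then $\delta$ is exponentially small in the total length $d$. The quantities $\chi_d$ and $\theta_d$ of these blocks converge to $\chi$, uniformly, and to $\theta$.

Add $n_0=\lceil\sqrt d\rceil$ *flag* bits $y$. Given a model $v$ on the $d$ original bits, define a model on $n_0+d$ bits by

$$
\bar v_a(y,x)=\begin{cases}\big(u[\pi_{\mathbf 1,m\sqrt a}](y),\ v_a(x)\big),&\text{if }a>\epsilon/B\text{ and }\sum_\ell y^\ell\ge n_0m\sqrt a/2,\\ 1,&\text{otherwise.}\end{cases}
$$

Take any sampler in dimension $n_0+d$. Running it on $\bar v$ and deleting the flag bits defines a sampler of the same class in dimension $d$. Apply Proposition C.2 to the latter, and set

$$
\mu=(1-p)\,\gamma^{n_0+d}+p\;\pi_{\mathbf 1,m}\otimes\sigma,\qquad p=\frac{(1-\eta)B}{d\,\psi(m)}.
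$$

For large $d$ we have $p<1$, and convexity gives $\beta(\mu)\le p(n_0+d)\psi(m)\le B$.

We now check Assumption 2.1. For $a\le\epsilon/B$, the error is $\beta(\mu^a)\le aB\le\epsilon$. For $a>\epsilon/B$, Hoeffding's inequality shows that the test on $y$ misidentifies either component with probability at most $e^{-n_0m^2\epsilon/(8B)}$. By convexity,

$$
\mathcal E(\mu^a,\bar v_a)\le p\,\mathcal E(\sigma^a,v_a)+6(n_0+d)e^{-n_0m^2\epsilon/(8B)}\le(1-\eta)\,aB\chi(a)+o(1).
$$

The $o(1)$ term is uniform in $a$ and in the sampler, so Assumption 2.1 holds for large $d$.

Finally, apply (10) to the event $\{x\in\mathsf A\}$ with $s=(1-\eta)dm^2\theta_d/2$. This gives

$$
\mathrm{KL}(\mu|Q_{\bar v})\ge sp(1-\delta)-3e^{-\eta dm^2\theta_d/2}\ \longrightarrow\ (1-\eta)^2B\theta\,\frac{m^2}{2\psi(m)}.
$$

Let $\eta\to0$ and $m\to0$, using $\psi(m)\sim2m^2$. ∎

**Lemma C.4.** *Let $f:[0,1]\to(0,B]$ be nonincreasing, with $af(a)\le\epsilon$ at every level the sampler may use. Let $D\in(0,1)$. Suppose that for all large $M$ there is a random index $j_*\in\{0,\dots,M-1\}$ with*

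$$
\mathbb E[\mathrm{next}_S(j_*)-j_*]\ge MD-2\quad\text{for all }S\in\mathcal S. \tag{12}
$$

*Then the dimension-free risk of the class is at least $\frac14\big[BD+\int_D^1f\big]$.*

*Proof.* With probability $1-f(D)/B$, choose the type $(j_*,j_*)$. On the complementary event $H$, choose a type $(0,\mathsf k)$ with $1\le\mathsf k\le M$, distributed so that

$$
\mathbb P(H,\ \mathsf k>i)=\min\big(f(D),f(i/M)\big)/B\qquad(0\le i<M).
$$

Only types of the second kind contribute to $\chi$. Hence $B\chi(a)\le f(\lceil Ma\rceil/M)\le f(a)$, and Proposition C.3 applies.

A left Riemann sum of a nonincreasing function is at least its integral, so

$$
\frac BM\,\mathbb E[\mathsf k\,\mathbf 1_H]\ge\int_0^1\min\big(f(D),f(a)\big)\,da=Df(D)+\int_D^1f.
$$

Using (12) and $\mathrm{next}_S(\mathsf k)\ge\mathsf k$, we obtain

$$
B\theta\ge\big(B-f(D)\big)D+Df(D)+\int_D^1f-\frac{4B}M=BD+\int_D^1f-\frac{4B}M.
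$$

Let $M\to\infty$. ∎

## D. Proofs of the main results

### D.1 Proofs of Theorem 2.3 and Corollary 2.4

**Upper bound.** Let $D\in[\Delta,1]$, and note that $\Delta\ge a_1$. We have $\lfloor a\rfloor_G\ge a-D$, and $g$ is nondecreasing and at most $B$. Therefore

$$
\int_0^1g-\int_D^1g(\lfloor a\rfloor_G)\,da\le\int_{1-D}^1g\le BD.
$$

Proposition A.3 now gives

$$
4\,\mathrm{KL}(\mu|Q)\le BD+\int_D^1\frac\epsilon{\lfloor a\rfloor_G}\,da. \tag{13}
$$

Choose $D$ to be the first point of $[\Delta,1]$ at which $\epsilon/\lfloor D\rfloor_G\le B$, or $D=1$ if there is none. Then (13) gives the value in (3).

**Lower bound.** Apply Lemma C.4 with $D=\Delta$ and $f(a)=\min(B,\epsilon/\lfloor a\rfloor_G)$, where $\epsilon/0=\infty$. Let $(a_*,a_*+\Delta)$ be a largest gap, and take $j_*=\lceil Ma_*\rceil+1$. This is at most $M-1$ once $M\ge3/\Delta$.

Levels of $G\cup\{1\}$ that are at most $a_*$ lie in cells below $j_*$. All the others lie in cells at least $M(a_*+\Delta)$. Since $j_*\le Ma_*+2$, condition (12) holds. ∎

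**Proof of Corollary 2.4.** For a constant time step, $\Delta=\max(e^{-4\lambda T_f},1-e^{-4\lambda\tau})$. The expression (3) is at least $B\Delta/4$. It is also at least

$$
\frac14\int_0^1\min(B,\epsilon/a)\,da=\frac\epsilon4\Big(1+\log\frac B\epsilon\Big).
$$

As $\epsilon\to0$, it tends to $B\Delta/4$. Finally, $\Delta\ge1/(K+1)$, with equality only when all gaps are equal. ∎

### D.2 Proofs of Theorem 2.5 and Corollary 2.6

**Upper bound.** Draw the grid of Lemma B.1. Run Algorithm 1 with $D$ equal to the first grid point that is at least $\epsilon/B$, or with $D=1$ if there is none. Since $g\le B$,

$$
\mathbf 1\{a\ge\epsilon/B\}\,\big(g(a)-\epsilon/a\big)\ge g(a)-f(a).
$$

By (7), the convexity of KL in its second argument, and Lemma B.1,

$$
4\,\mathrm{KL}(\mu|Q)\le\int_0^1g-\int_0^{1-r}(g-f)\le Br+\int_0^{1-r}f.
$$

**Lower bound.** Apply Lemma C.4 with $D=r$ and $j_*=\lceil M\Theta\rceil$, where $\Theta$ is given by Lemma B.1. We have $j_*\le M-1$ once $M\ge1/r$.

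For $S\in\mathcal S$, the set $\tilde S=\{i/M:i\in S,\ i<M\}$ has at most $K$ points, and $\mathrm{next}_S(j_*)=M\lceil\Theta\rceil_{\tilde S}$. Thus $\mathbb E[\mathrm{next}_S(j_*)-j_*]\ge Mr-1$, which proves (12). ∎

**Proof of Corollary 2.6.** By (4), $\mathcal R_K(B,\epsilon)<\delta$ for some $\epsilon>0$ exactly when $U(K)>B/(4\delta)$. The bounds $2K<U(K)\le2K+2$ give the first claim.

For the second, let $\epsilon\le B$, $L=1+\log(B/\epsilon)$ and $W=Br+\epsilon L$. Then $\int_0^1f=\epsilon L$, and

$$
\int_0^rf\le\int_0^r\sqrt{B\epsilon/a}\,da=2\sqrt{Br\epsilon}\le W/\sqrt L.
$$

Hence $(1-L^{-1/2})W\le4\mathcal R_K\le W$, and $r\sim1/(2K)$. ∎

### D.3 Proof of Theorem 2.7

**Upper bound.** If $N=B$, use $a_k=k/(K+1)$ and $D=a_1$ in (13). The integral there is $\epsilon\sum_{k\le K}1/k\le\epsilon(1+\log K)$.

If $N=d$, put $n=K+1$, $a_k=1-(1-k/n)^2$ and $D=a_1$. The gaps are $a_{k+1}-a_k=(2n-2k-1)/n^2$, and they are at most $a_k/k$ for $k\ge1$. The score term in (7) is thus again at most $\epsilon(1+\log K)$.

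For any $\mu$, the law $\mu^a$ is a mixture of laws $\pi_{c,\sqrt a}$. By convexity,

$$
g(a)\le\frac{d\,\psi(\sqrt a)}a=2d\sum_{q\ge0}\frac{a^q}{2q+1}\le d\Big(2+\log\frac1{1-a}\Big).
$$

Successive gaps decrease by $2/n^2$. Monotonicity of $g$ and summation by parts give

$$
\int_0^1g-\int_{a_1}^1g(\lfloor a\rfloor_G)\,da\le\frac2{n^2}\sum_{k=1}^Kg(a_k)+\int_{a_K}^1g\le\frac d{n^2}\Big(4K+4\log\frac{n^n}{n!}+3+2\log n\Big).
$$

Stirling's bound gives $\log(n^n/n!)\le n-\frac12\log n$, so the last expression is at most $8d/n$. Dividing by four proves the upper bound.

**Lower bound.** Take $m=1/2$ and $M=16(K+1)$. Use one block of each type $(j,j)$, $0\le j<M$, each of length $\lfloor N/M\rfloor$. For $C_0$ large, their total length $d'$ lies in $[N/2,N]$. By monotonicity in the dimension, it suffices to work in dimension $d'$. Here $\chi=0$, and any mixture of the laws $\pi_{c,1/2}$ has $\beta\le d'\psi(1/2)\le B$.

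A set $S\in\mathcal S$ cuts $\{1,\dots,M\}$ into at most $K+1$ intervals, each ending at a point of $S$. If their lengths are $q_l$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[\mathrm{next}_S(\mathsf j)-\mathsf j]\ge\frac1M\sum_l\frac{q_l(q_l-1)}2\ge\frac M{2(K+1)}-\frac12.
$$

Hence $\theta\ge\frac1{2(K+1)}-\frac5{2M}\ge\frac1{8K}$.

Since $\kappa=1/(8M)$, we have $\delta\le12M^2e^{-N/(512M^3)}$. For a large enough universal $C_0$, the condition $N\ge C_0K^3\log(2K/\epsilon)$ implies $6N\delta\le\epsilon$, and in particular $\delta\le1/2$.

Proposition C.2 now provides a pair $(\sigma,v)$ satisfying both assumptions, with $\sigma(\mathsf A)\ge1-\delta$ and $Q_v(\mathsf A)\le3e^{-N/(128K)}$. Inequality (10) with $s=N/(128K)$ yields

$$
\mathrm{KL}(\sigma|Q_v)\ge\frac N{256K}-3\ge\frac N{C_0K},
$$

after enlarging $C_0$ if necessary. ∎
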